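\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{bm,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Vna}{V^{\mathrm{na}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title[When non-adaptive sampling is minimax optimal]{Non-adaptive sampling is minimax optimal for Gaussian best arm identification if and only if there are two arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when a non-adaptive experiment minimizes maximum regret. The setting is the Gaussian diffusion model with $K$ treatments, known variances and unrestricted means. The agent chooses from a finite menu of options, welfare is linear in the means, and every treatment is relevant to the choice. We show that a non-adaptive design is minimax if and only if the convex hull of the menu is a box whose edge directions share one Neyman allocation and have uncorrelated estimates under it. In that case the Neyman allocation is the only minimax allocation. In every other case, revising the allocation once, at any prespecified interim time, strictly improves on the best non-adaptive design, randomized or not. For best arm identification, non-adaptive sampling is therefore minimax exactly when $K=2$, whatever the variances. With three arms, we also show that no least favorable prior has three or fewer support points.
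\end{abstract}
\maketitle

\section{Introduction}

An agent has a fixed budget to spend on sampling $K$ treatments, and must then decide what to implement. She may fix the sample sizes in advance or let them respond to the outcomes. Adaptive experiments are harder to run, so it is useful to know when they have nothing to offer. We study this question under the minimax regret criterion, for Gaussian outcomes with known variances and unrestricted means.

For the choice between two treatments, \citet{adu22a} showed that adaptation is unnecessary: the Neyman allocation is minimax among all adaptive rules. That paper leaves open the case of more arms, and conjectures that the least favorable prior generally has one support point per arm. Related two-arm results are in \citet{kcg16}, \citet{adu22b} and \citet{kato24}. With more arms, \citet{joo25} studies the minimax choice of treatment after a given one-shot experiment. Adaptive and non-adaptive designs have mainly been compared through rates. With equal variances, elimination algorithms save a factor of order $\log K$ in sample size \citep{emm02,zssj23}, which separates the two classes once $K$ is large. \citet{mxj26} study how such savings depend on the menu in linear bandits, up to constant or logarithmic factors. The closest result for small $K$ is due to \citet{iqw25}. For $K\ge3$ and equal variances, they give batched designs with a better error exponent than uniform sampling at every fixed instance with a unique best arm. Exponents do not determine maximum regret, which is attained at gaps that shrink with the budget.

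This paper gives an exact criterion, valid for every $K$, all positive variances, and every finite menu with welfare linear in the means and no irrelevant treatment. A non-adaptive design is minimax if and only if the menu amounts to a list of yes-or-no decisions whose welfare contrasts have the same Neyman allocation and uncorrelated estimates. The two-arm problem is the simplest such menu, and the choice of factor levels by their main effects in a factorial experiment with equal variances is another. For these menus we find the minimax regret and show that every minimax rule ends at the Neyman allocation. For all other menus, including best arm identification with $K\ge3$, one interim revision of the allocation strictly lowers maximum regret. As a consequence, the conjecture on least favorable priors fails with three arms, for every choice of variances.

Sufficiency rests on the indifference priors of \citet{adu22a}, applied to one decision at a time in the manner of \citet{ass83}. Most of the work is in necessity. If a revision is useless against nature's prior, then the design must be the Neyman allocation of the normal vector to every decision boundary. Only finitely many directions have a given Neyman allocation, so the boundaries are flat, and this forces the shape of the menu.

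The comparison is strict but not quantitative. We do not compute the gain from adaptation, or the minimax rule for best arm identification with $K\ge3$. The results carry over to finite Gaussian samples as described in Section \ref{sec:finite}. Other outcome distributions and unknown variances are not treated.

\section{Setup in the diffusion regime}

There are $K\ge2$ treatments with unknown means $\mu\in\R^K$ and known standard deviations $\sigma_k>0$. At each time $t\in[0,1]$ the agent samples them in proportions $\pi_k(t)$. The cumulative outcomes and sample sizes start at zero and follow
\begin{equation}
dx_k(t)=\mu_k\pi_k\,dt+\sigma_k\sqrt{\pi_k}\,dW_k(t),\qquad dq_k(t)=\pi_k\,dt, \label{eq:sde}
\end{equation}
where the $W_k$ are independent Wiener processes. At time 1 she picks an option $a$ from a finite subset of $\R^K$ and receives $\ip{a}{\mu}$. A lottery over options is worth as much as its mean, so we identify the menu with its convex hull, a polytope $A$. The choice $\hat a$ may be viewed either as a point of $A$ or as a random vertex. Best arm identification is the case where the vertices are the unit vectors $e_1,\dots,e_K$. Treatment $k$ is \emph{relevant} if the coordinate $a_k$ is not constant on $A$.

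We read (\ref{eq:sde}) in the weak sense, which allows randomization. A \emph{decision rule} $\bm d$ consists of a probability $\PP_0$, a filtration $(\mathcal F_t)$, continuous adapted processes $x,q$ starting at zero, and an $\mathcal F_1$-measurable $\hat a\in A$. The $q_k$ are nondecreasing with $\sum_kq_k(t)=t$, and the $x_k$ are orthogonal $\PP_0$-martingales with quadratic variations $\sigma_k^2q_k$. The law under $\mu$ is given by
\[
\frac{d\PP_\mu}{d\PP_0}=L_\mu:=\exp\Big\{\sum_k\frac{\mu_kx_k(1)-\mu_k^2q_k(1)/2}{\sigma_k^2}\Big\}.
\]
In particular, all the $\PP_\mu$ have the same null sets. Put
\[
h_A(\mu)=\max_{a\in A}\ip a\mu,\qquad \ell_A(a,\mu)=h_A(\mu)-\ip a\mu,\qquad R(\bm d,\mu)=\EE_\mu[\ell_A(\hat a,\mu)].
\]
Let $E_A$ be the linear span of $A-A$, and $\Pi_A$ the orthogonal projection onto it. The loss depends on $\mu$ only through $\theta=\Pi_A\mu$, and is at most $\diam(A)|\theta|$. We drop the subscript $A$ when it is clear.

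A rule is \emph{non-adaptive} if $q(1)$ is almost surely equal to an $\mathcal F_0$-measurable vector. The allocation may thus be random, but it is drawn before any data arrive. Since $\EE_0[L_\mu|\mathcal F_0]=1$ for all $\mu$, the $x_k(1)$ are then independent $\mathcal N(\mu_kq_k(1),\sigma_k^2q_k(1))$ given $q(1)$. Let $V^*$ be the infimum of $\sup_\mu R(\bm d,\mu)$ over all rules, and $\Vna$ the infimum over non-adaptive rules.

\begin{lem}\label{lem:basic}
(i) $V^*$ and $\Vna$ are finite and attained.

(ii) If treatment $k$ is relevant, a non-adaptive rule with finite maximum regret has $q_k(1)>0$ almost surely.

(iii) $R(\bm d,\cdot)$ is continuous, and at each of its maximizers the optimal vertex is unique.
\end{lem}

\begin{proof}
(i) Sample uniformly and choose an option that is best for the sample means $y$. This plug-in rule has loss at most $\diam(A)|y-\mu|$, so its regret is bounded.

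Along a minimizing sequence, the $\PP_0$-laws of $(x,q,\hat a)$ are tight, because $q$ and the quadratic variations of $x$ are uniformly Lipschitz. Take a weak limit, with the natural filtration of $(x,q)$ and with $\hat a$ added at time 1. The martingale conditions pass to the limit by uniform integrability. As $L_\mu\ell(\hat a,\mu)$ is continuous and nonnegative, the limit rule has regret at most $V^*$ at each $\mu$. For $\Vna$, write $x_k(1)=\sigma_k\sqrt{q_k(1)}\,Y_k$, with $Y$ standard normal and independent of $q(1)$ under $\PP_0$, and take a weak limit of $(q(1),Y,\hat a)$.

(ii) On the event $\{q_k(1)=0\}$ we have $L_{\pm te_k}=1$. Hence, for $t>0$,
\[
R(\bm d,te_k)+R(\bm d,-te_k)\ge t\,\PP_0(q_k(1)=0)\big(\max_Aa_k-\min_Aa_k\big).
\]

(iii) The function $\Psi(\mu)=\ip{\EE_0[L_\mu\hat a]}{\mu}$ is smooth, since $x(1)$ has all exponential moments, and $R=h-\Psi$. If $\mu$ maximizes $R$ and $a$ is optimal at $\mu$, then $\mu$ also maximizes $\ip a\cdot-\Psi$. So $a=\nabla\Psi(\mu)$.
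\end{proof}

\section{Minimax optimality of non-adaptive sampling}

For a nonzero contrast $c\in\R^K$, define
\[
s(c)=\sum_k\sigma_k|c_k|,\qquad \gamma_k(c)=\sigma_k|c_k|/s(c).
\]
The vector $\gamma(c)$ is the Neyman allocation for estimating $\ip c\mu$. We call $A$ a \emph{Neyman box} if
\[
A=\Big\{a_0+\sum_{l=1}^ru_lc_l:u\in[0,1]^r\Big\},
\]
where $r\ge1$, the contrasts $c_l$ have a common Neyman allocation $\gamma$, and
\begin{equation}
\sum_k\gamma_k\omega_{lk}\omega_{jk}=0\quad\text{for }l\ne j. \label{eq:orth}
\end{equation}
Here $\omega_{lk}=1$ if $c_{lk}\ge0$ and $\omega_{lk}=-1$ otherwise. Condition (\ref{eq:orth}) says that the estimates of the $\ip{c_l}\mu$ are uncorrelated under $\gamma$. We write $s_l=s(c_l)$.

Let $\rho(u)=|u|\Phi(-|u|)$. This function is strictly log-concave on $(0,\infty)$, so it attains its maximum $\kappa\approx0.170$ at exactly two points $\pm\Delta$, where $\Delta\approx0.752$.

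The argument has six steps. Steps 1 and 2 solve the problem for Neyman boxes. Steps 3 to 6 show that adaptation helps for all other menus.

\subsection*{1. Indifference priors for a Neyman box.}

Let $A$ be a Neyman box and put $w_l=(\sigma_k\omega_{lk})_{k\le K}$. By (\ref{eq:orth}), $\ip{c_l}{w_j}=s_l\II\{l=j\}$. So the $c_l$ are linearly independent, and $E^\perp$ and the $w_j$ together span $\R^K$. If $\hat a=a_0+\sum_l\hat u_lc_l$, the loss is
\begin{equation}
\sum_l\big(\max\{\ip{c_l}\mu,0\}-\hat u_l\ip{c_l}\mu\big). \label{eq:loss}
\end{equation}
Consider the rule
\begin{equation}
q(1)=\gamma,\qquad \hat u_l=\II\Big\{\sum_k\omega_{lk}\frac{x_k(1)}{\sigma_k}>0\Big\}. \label{eq:rule}
\end{equation}
The sum in (\ref{eq:rule}) is $\mathcal N(\ip{c_l}\mu/s_l,1)$. The regret is therefore
\begin{equation}
\sum_ls_l\,\rho\big(\ip{c_l}\mu/s_l\big)\le\kappa\sum_ls_l. \label{eq:boxregret}
\end{equation}

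For a matching lower bound, take any $\nu\in E^\perp$, and let $m_\nu$ be the law of $\nu+\Delta\sum_l\epsilon_lw_l$ with independent uniform signs $\epsilon_l$. Fix $l$ and the signs $\epsilon_j$, $j\ne l$, and set
\[
\bar\mu=\nu+\Delta\sum_{j\ne l}\epsilon_jw_j,\qquad Z(t)=\sum_k\omega_{lk}\frac{x_k(t)-\bar\mu_kq_k(t)}{\sigma_k}.
\]
Under $\PP_{\bar\mu}$, $Z$ is a continuous martingale with quadratic variation $t$. It is thus a Wiener process, whatever the sampling rule. The density of $\PP_{\bar\mu\pm\Delta w_l}$ relative to $\PP_{\bar\mu}$ is $\exp\{\pm\Delta Z(1)-\Delta^2/2\}$. Averaged over $\epsilon_l$, the $l$th term of (\ref{eq:loss}) has expectation
\begin{equation}
\frac{\Delta s_l}{2}\,e^{-\Delta^2/2}\,\EE_{\bar\mu}\big[(1-\hat u_l)e^{\Delta Z(1)}+\hat u_le^{-\Delta Z(1)}\big]\ge s_l\Delta\Phi(-\Delta)=\kappa s_l. \label{eq:lower}
\end{equation}
Equality holds only if $\hat u_l=\II\{Z(1)>0\}$ almost surely. So every rule has Bayes regret at least $\kappa\sum_ls_l$ under every $m_\nu$, and $V^*=\Vna=\kappa\sum_ls_l$.

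\subsection*{2. Uniqueness, and boxes inside larger menus.}

A minimax rule attains equality in (\ref{eq:lower}) for every choice of $\bar\mu$. Let $Z,Z'$ correspond to two choices $\bar\mu,\bar\mu'$ for the same $l$. Their difference
\[
D(t)=Z(t)-Z'(t)=\sum_k\omega_{lk}(\bar\mu_k'-\bar\mu_k)q_k(t)/\sigma_k
\]
is Lipschitz with a deterministic constant. Suppose $D(1)>0$ with positive probability. Then there are $\eta>0$, $t<1$ and an event in $\mathcal F_t$ of positive probability on which $D(1)>\eta$. Given this event, $Z(1)\in(0,\eta)$ with positive probability, and then $Z(1)>0>Z'(1)$. This contradicts the equality condition. By symmetry, $D(1)=0$ almost surely.

Varying $\nu$ and the signs, we find that the vector $(\omega_{lk}q_k(1)/\sigma_k)_k$ is orthogonal to $E^\perp$ and to each $w_j$, $j\neq l$. Its inner product with $w_l$ is 1. These conditions have the unique solution $c_l/s_l$, so $q(1)=\gamma$. Then $Z(1)$ is the sum in (\ref{eq:rule}). Every minimax rule thus satisfies (\ref{eq:rule}) almost surely.

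The freedom to choose $\nu$ has a second consequence.

\begin{lem}\label{lem:face}
Suppose a proper face $F$ of a polytope $A$ is a Neyman box, with value $V_F=\kappa\sum_ls_l$. Then every rule for $A$ has maximum regret strictly above $V_F$.
\end{lem}

\begin{proof}
Choose $\nu$ such that $F$ is the set of maximizers of $\ip\cdot\nu$ on $A$. Then $\nu\in E_F^\perp$. For large $t$, every vertex outside $F$ is strictly worse than every vertex of $F$ at all support points of the prior $m_{t\nu}$ for $F$. Suppose a rule has maximum regret at most $V_F$. If it chose a vertex outside $F$ with positive probability, replacing that choice by a fixed vertex of $F$ would bring its Bayes regret below $V_F$, contrary to Step 1. So $\hat a\in F$ almost surely, under every $\mu$. But then its regret at $-t\nu$ tends to infinity.
\end{proof}

\subsection*{3. Reduction to invariant rules.}

Fix $\tau\in(0,1)$ and a distribution $\xi$ on the open simplex $\mathcal S=\{q\in(0,1)^K:\sum_kq_k=1\}$. For $q\in\mathcal S$ let $\Sigma_q=\mathrm{diag}(\sigma_k^2/q_k)$.

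A \emph{static rule} draws $q\sim\xi$, observes sample means $y\sim\mathcal N(\mu,\Sigma_q)$, and implements $\delta(q,y)\in A$. A \emph{two-batch rule} draws $q\sim\xi$, samples in proportions $q$ until time $\tau$, and samples in new constant proportions afterwards. Its choices may depend on $q$, on the sample means of completed batches, and on an independent randomization. Static rules are a special case. A rule is \emph{invariant} for $A$ if its choices do not change when the same vector in $E_A^\perp$ is added to the sample means of both batches. Its regret is then a function of $\theta=\Pi_A\mu$.

Our aim is the following statement.

\begin{prop}\label{prop}
Let $A$ be a polytope of dimension $d\ge1$. Suppose some static rule has maximum regret at most $v<\infty$, and no invariant two-batch rule has maximum regret below $v$. Then $A$ is a Neyman box and $v=\kappa\sum_ls_l$.
\end{prop}

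We first adapt the averaging argument of Hunt and Stein \citep[see][Chapter 8]{lr05} so that it also passes to faces.

\begin{lem}\label{lem:inv}
Suppose a static rule $\delta$ for $A$ has maximum regret at most $v$. Then every face $F$ of $A$, including $A$ itself, has an invariant static rule with maximum regret at most $v$.
\end{lem}

\begin{proof}
Choose $\nu$ as in Lemma \ref{lem:face}, with $\nu=0$ if $F=A$. The affine function $\ell_A(\cdot,\nu)\ge0$ vanishes exactly on $F$. Let $U_i$ be uniform on the ball of radius $i$ in $E_F^\perp$. Take $t_i$ so large that, for all $u$ in this ball, every point of $F$ is optimal at $(t_i-i)\nu+u$. Comparing $a\in A$ with the point of $F$ that is best for $\mu$ gives
\[
\ell_A(a,\mu+t_i\nu+u)\ge h_F(\mu)-\ip a\mu+i\,\ell_A(a,\nu).
\]
Let $\delta_i(q,y)$ be the average of $\delta(q,y+t_i\nu+U_i)$ over $U_i$. Then, for all $\mu$,
\begin{equation}
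\EE_\mu\big[h_F(\mu)-\ip{\delta_i}\mu+i\,\ell_A(\delta_i,\nu)\big]\le v. \label{eq:hs}
\end{equation}
A subsequence of $\delta_i$ converges weak-$*$ in $L^\infty(\xi\otimes\mathrm{Leb})$ to an $A$-valued limit, and expectations under each $\mu$ converge with it. By (\ref{eq:hs}), the limit takes values in $F$ almost everywhere and has regret at most $v$ for the menu $F$. For each $u\in E_F^\perp$, $\delta_i(q,y+u)-\delta_i(q,y)\to0$ uniformly. By Fubini's theorem, the limit agrees almost everywhere with a function of $(q,\Pi_Fy)$.
\end{proof}

We prove Proposition \ref{prop} by induction on $d$. In Steps 4 to 6 we assume its hypotheses, and that it holds in dimensions $1,\dots,d-1$. Let $\delta(q,\Pi y)$ be the invariant static rule for $A$ given by Lemma \ref{lem:inv}. Note that $v>0$, since zero regret would require $\hat a$ to equal each vertex almost surely. Let $X_1$ be the projection onto $E$ of the first-batch sample means.

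\subsection*{4. A least favorable prior for two-batch rules.}

The space $E$ is not compact, so we must first show that nature gains nothing by sending $\theta$ to infinity.

Each facet $F$ of $A$ has an invariant two-batch rule $\bm d_F$ with maximum regret below $v$. This is trivial if $F$ is a point. Otherwise, if there were no such rule, Lemma \ref{lem:inv} and the induction hypothesis would make $F$ a Neyman box with value $v$, contradicting Lemma \ref{lem:face}. Let $v'<v$ bound the regrets of all the $\bm d_F$.

Let $O_F$ be the set of unit vectors in $E$ at which all optimal vertices lie in $F$. These sets form an open cover of the unit sphere of $E$. Take a continuous partition of unity $(\chi_F)$ with the support of $\chi_F$ inside $O_F$. Extend it to be constant along rays, and arbitrarily at the origin.

For $\eta>0$, define an invariant two-batch rule $\bm d_\infty$ as follows. If $\min_kq_k\ge\eta$, select $F$ with probability $\chi_F(X_1)$ and continue as $\bm d_F$ would. Otherwise discard the first batch and use the uniform plug-in rule on the second. The regret of the latter is bounded by a constant $C$ that does not depend on $\eta$.

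Consider the event $\min_kq_k\ge\eta$ and let $|\theta|\to\infty$. The probability that this event occurs and $|X_1-\theta|>|\theta|^{1/2}$ is exponentially small in $|\theta|$, so this case contributes $o(1)$ to regret. In the remaining case, $\chi_F(X_1)=\chi_F(\theta)+o(1)$ uniformly. Moreover, for large $|\theta|$, $\chi_F(X_1)>0$ implies $\theta/|\theta|\in O_F$, so that $\ell_A(\cdot,\theta)=\ell_F(\cdot,\theta)$ on $F$. This case contributes at most $\sum_F(\chi_F(\theta)+o(1))v'$. Taking $\eta$ small, we obtain
\begin{equation}
\limsup_{|\theta|\to\infty}R(\bm d_\infty,\theta)\le v_\infty:=v'+C\,\xi(\min_kq_k<\eta)<v. \label{eq:infty}
\end{equation}

Let $\mathcal R$ be the set of regret functions of invariant two-batch rules whose limit superior at infinity is at most $v_\infty$. This set is convex, since rules can be mixed. With the value $v_\infty$ at $\infty$, its members are bounded and upper semicontinuous on the compact space $E\cup\{\infty\}$. The map $(R,\bar m)\mapsto\int R\,d\bar m$ is affine in each argument, continuous in $R$ for the supremum norm, and upper semicontinuous on the compact convex set of probability measures $\bar m$. The minimax theorem of \citet{sion58} therefore gives an $\bar m$ with $\int R\,d\bar m\ge v$ for all $R\in\mathcal R$. Write $\bar m$ as $\lambda m$ plus a mass $1-\lambda$ at $\infty$, where $m$ is a probability measure on $E$.

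Now take any invariant two-batch rule $\bm d$. Let $\bm d^M$ follow $\bm d$ on the event $B_M=\{|X_1|\le M,\ \min_kq_k\ge1/M\}$, and follow $\bm d_\infty$ otherwise. With $\hat a_\infty$ denoting the choice of $\bm d_\infty$,
\begin{align*}
R(\bm d^M,\theta)&\le R(\bm d_\infty,\theta)+\diam(A)\,|\theta|\,\PP_\theta(B_M),\\
R(\bm d^M,\theta)&\le R(\bm d,\theta)+\EE_\theta\big[\ell(\hat a_\infty,\theta)\II_{B_M^c}\big].
\end{align*}
The first bound and (\ref{eq:infty}) show that $R(\bm d^M,\cdot)\in\mathcal R$. In the second, the last term is uniformly bounded and tends to zero pointwise as $M\to\infty$. Hence
\[
\lambda\int R(\bm d,\theta)\,dm+(1-\lambda)v_\infty\ge v.
\]
Taking $\bm d=\delta$ forces $\lambda=1$. We conclude that
\begin{equation}
\int R(\bm d,\theta)\,dm\ge v\ \text{ for every invariant two-batch rule }\bm d, \label{eq:lfp}
\end{equation}
and that $R(\delta,\theta)=v$ for $m$-almost every $\theta$.

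\subsection*{5. Form of the decision boundaries.}

For $p\in\mathcal S$, let $S_p=\Pi\Sigma_p\Pi$, viewed as a positive definite operator on $E$. Let $\varphi_S$ be the $\mathcal N(0,S)$ density on $E$. Define
\[
g_a(p,z)=\int\ell(a,\theta)\varphi_{S_p}(z-\theta)\,dm(\theta),\qquad G(p,z)=\min_{a\in A}g_a(p,z).
\]
The minimum is attained at a vertex. Since $\ell(a,\theta)\le\diam(A)(|z|+|z-\theta|)$, each $g_a$ and each of its derivatives is $O(1+|z|)$, locally uniformly in $p$.

Suppose $p_k>\tau q_k$ for all $k$, and the second batch brings the total allocation to $p$. The projection $X$ of the pooled sample means is $\mathcal N(\theta,S_p)$, and $X_1-X$ is independent of $X$ with covariance $S_q/\tau-S_p$. If the agent then minimizes $g_a(p,X)$, her Bayes regret has density
\[
J(q,p,z_1)=\int G(p,z)\,\varphi_{S_q/\tau-S_p}(z_1-z)\,dz
\]
with respect to the value $z_1$ of $X_1$. We claim that, for $\xi$-almost every $q$:
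\begin{itemize}
\item[(a)] $g_{\delta(q,z)}(q,z)=G(q,z)$ for almost every $z$;
\item[(b)] $J(q,p,z_1)\ge J(q,q,z_1)$ for all $z_1$ and all such $p$.
\end{itemize}
If (a) failed, changing only the final choice would violate (\ref{eq:lfp}). For (b), fix a rational $p$, and let $B$ be the set of $(q,z_1)$ for which $p$ is feasible and the inequality fails. If $B$ had positive $\xi\otimes\mathrm{Leb}$ measure, moving to $p$ on $B$ and following $\delta$ elsewhere would violate (\ref{eq:lfp}). Continuity of $J$ in $(p,z_1)$ now gives (b).

Fix a $q$ satisfying (a) and (b), put $S=S_q$, and suppress $q$ in $g_a$ and $G$. Call two vertices \emph{equivalent}, $a\sim b$, if $\ip{a-b}\theta=0$ for $m$-almost every $\theta$. For $a\not\sim b$, set
\[
f_{ab}(z)=g_b(z)-g_a(z)=\int\ip{a-b}\theta\,\varphi_S(z-\theta)\,dm(\theta).
\]
This function is real analytic. At each of its zeros,
\begin{equation}
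\ip{S(a-b)}{\nabla f_{ab}(z)}=\int\ip{a-b}\theta^2\varphi_S(z-\theta)\,dm(\theta)>0. \label{eq:grad}
\end{equation}
Its zero set is therefore empty or an analytic hypersurface, across which it changes sign. Define the open decision regions
\[
\Omega_a=\{z:f_{ab}(z)>0\text{ for all }b\not\sim a\}.
\]
They coincide for equivalent vertices, are disjoint otherwise, and cover almost all of $E$. Call $z_0$ a \emph{crossing point} of $(a,b)$ if $a\not\sim b$, $f_{ab}(z_0)=0$, and $G=\min\{g_a,g_b\}$ near $z_0$.

\begin{lem}\label{lem:flat}
If $(a,b)$ has a crossing point, there are $c\in E$ and $\beta\in\R$ with $\gamma(c)=q$, $\ip c{Sc}=1$, $\ip{a-b}{Sc}>0$, and
\[
\sgn f_{ab}(z)=\sgn(\ip cz-\beta)\quad\text{for all }z\in E.
\]
\end{lem}

\begin{proof}
Differentiate in $p$, at $p=q$, in the direction $e_j-e_k$. The derivative of $S_p$ is
\[
\dot S=\Pi\Big(\frac{\sigma_k^2}{q_k^2}e_ke_k^\intercal-\frac{\sigma_j^2}{q_j^2}e_je_j^\intercal\Big)\Pi.
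\]
Put $\mathcal L=\frac12\mathrm{tr}(\dot S\nabla^2)$. By the heat equation, the derivative of $g_{a'}$ is $\mathcal Lg_{a'}$ for each vertex $a'$. Equivalent vertices have the same $g$ for all $p$. So the derivative $\dot G$ exists almost everywhere, and equals $\mathcal Lg_{a'}$ on $\Omega_{a'}$. The derivative of the kernel in $J$ is $-\mathcal L\varphi_T$, where $T=(1/\tau-1)S$. By (b) and dominated convergence,
\[
\varphi_T*(\dot G-\mathcal LG)=0,
\]
where $\mathcal LG$ is taken as a tempered distribution. The Fourier transform of $\varphi_T$ has no zeros, so $\mathcal LG=\dot G$. In particular, $\mathcal LG$ is a locally bounded function.

Write $f=f_{ab}$. Near the crossing point, $G=g_b-\max\{f,0\}$. There the singular part of $\mathcal LG$ is surface measure on $\{f=0\}$ multiplied by $-\ip{\nabla f}{\dot S\nabla f}/(2|\nabla f|)$, and it must vanish. Viewing $\nabla f\in E$ as a vector in $\R^K$, we get
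\[
\sigma_j|(\nabla f)_j|/q_j=\sigma_k|(\nabla f)_k|/q_k\quad\text{for all }j,k.
\]
That is, $\gamma(\nabla f)=q$ on this piece of the surface. Only finitely many unit vectors have Neyman allocation $q$, so the unit normal is locally constant. Thus $f$ vanishes on an open piece of a hyperplane $\{\ip cz=\beta\}$ with $\gamma(c)=q$. By analyticity it vanishes on the whole hyperplane. By (\ref{eq:grad}) we can scale $c$ so that $\ip c{Sc}=1$ and $\alpha:=\ip{a-b}{Sc}>0$.

It remains to find the sign of $f$ elsewhere. Write $\theta=\zeta+tSc$ and $z=\zeta'+uSc$, with $\zeta,\zeta'\in E\cap c^\perp$. Then $t=\ip c\theta$ and $u=\ip cz$. The density factors as $\varphi_S(z-\theta)=\tilde\varphi(\zeta'-\zeta)\phi(u-t)$, where $\tilde\varphi$ is a Gaussian kernel and $\phi$ is the standard normal density. Disintegrating $m$ as $m(dt|\zeta)\tilde m(d\zeta)$ gives
\[
f(z)=\int\tilde\varphi(\zeta'-\zeta)\psi_\zeta(u)\,\tilde m(d\zeta),\qquad \psi_\zeta(u)=\alpha\int(t-t_\zeta)\phi(u-t)\,m(dt|\zeta),
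\]
where $t_\zeta=-\ip{a-b}\zeta/\alpha$. The signed measure $\psi_\zeta(\beta)\tilde m(d\zeta)$ is tempered, and its Gaussian convolution vanishes. So
\begin{equation}
\psi_\zeta(\beta)=0\quad\text{for $\tilde m$-almost every }\zeta. \label{eq:line}
\end{equation}
Finally, $\psi_\zeta(u)$ is a positive multiple of
\[
\int(t-t_\zeta)\,e^{(u-\beta)(t-t_\zeta)}\phi(\beta-t)\,m(dt|\zeta).
\]
This integral vanishes at $u=\beta$. It is strictly increasing in $u$, unless $m(\cdot|\zeta)$ is concentrated at $t_\zeta$, in which case it is identically zero. As $a\not\sim b$, the first case has positive $\tilde m$-measure. Hence $f(z)$ has the sign of $u-\beta$.
\end{proof}

We next show that there are enough crossing points to determine the regions. Let $\mathcal Z$ be the union of the zero sets of the $f_{ab}$. Let $\mathcal Z_0$ consist of the points lying on two zero sets that coincide in no neighborhood of the point. On a connected component of one zero set, any other $f_{a'b'}$ either vanishes identically or vanishes on a set of surface measure zero. In the first case the two hypersurfaces coincide near each point of the component. So $\mathcal Z_0$ has surface measure zero; when $d=1$ it is empty.

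Fix $z\in\Omega_a\setminus\mathcal Z$. For almost every $z'\notin\Omega_a$, the segment $[z,z']$ avoids $\mathcal Z_0$. Let $z_0$ be its first point outside $\Omega_a$. Some $f_{ab'}$ vanishes at $z_0$, and near $z_0$ the set $\mathcal Z$ is a single hypersurface. Each of its two sides lies in one region. One side lies in $\Omega_a$. Since $f_{ab'}$ changes sign, the other lies in some $\Omega_b$ with $b\not\sim a$. Therefore
\begin{equation}
[z,z']\text{ contains a crossing point of some pair }(a,b),\text{ in the closure of }\Omega_b. \label{eq:segment}
\end{equation}
Lemma \ref{lem:flat} then gives $f_{ab}(z')\le0$. Let $Q_a\supset\Omega_a$ be the intersection of the open half-spaces $\{f_{ab}>0\}$ over all $b$ such that $(a,b)$ has a crossing point. We have shown that a nonempty $\Omega_a$ equals the polyhedron $Q_a$ up to a null set.

\subsection*{6. Determining the shape of the menu.}

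Let $N_a=\{\theta\in E:\ip a\theta=h(\theta)\}$ be the normal cone of the vertex $a$. These cones cover $E$, have nonempty interior, and contain no line. Let $C_a$ be the cone defined by $\ip c\theta\ge0$ for each half-space $\{\ip cz>\beta\}$ in the definition of $Q_a$.

\medskip
\emph{For $\xi$-almost every $q$, each $\Omega_a$ is nonempty and $N_a\subset C_a$.} Take $\theta$ in a countable dense subset of the interior of $N_a$. If $\Omega_a$ is empty or $\theta\notin C_a$, then a draw from $\mathcal N(t\theta,S_q)$ falls in $\Omega_a$ with probability tending to zero as $t\to\infty$. By (a), almost everywhere outside $\Omega_a$ the choice $\delta$ lies in the convex hull of the other vertices. On that set $\ell(\cdot,\theta)$ is bounded away from zero. So the regret at $t\theta$ given $q$ grows linearly in $t$. Since $R(\delta,t\theta)\le v$, Fatou's lemma shows that this happens only on a $\xi$-null set. Fix $q$ outside all the null sets met so far.

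\medskip
\emph{Distinct vertices are inequivalent, and $C_a=N_a$.} If $a\not\sim b$, the open sets $Q_a,Q_b$ are disjoint, so $C_a,C_b$ have disjoint interiors. It follows that $C_a=\bigcup_{a'\sim a}N_{a'}$. Now $m$-almost every $\theta$ maximizes $R(\delta,\cdot)$ and gives equivalent vertices equal welfare. By Lemma \ref{lem:basic}(iii), such a $\theta$ has a unique optimal vertex $a^*$. So $a^*$ is equivalent to no other vertex, and $C_{a^*}=N_{a^*}$ contains no line. Suppose $a\sim b$ with $a\ne b$. Translating $z$ by a multiple of $S(a-b)$ then multiplies each $f_{a'b'}(z)$ by a positive number. Hence $C_{a^*}$ contains the line spanned by $S(a-b)$, a contradiction.

\medskip
\emph{Every edge has Neyman allocation $q$.} Let $[a,b]$ be an edge of $A$. The cone $N_a\cap N_b$ spans $E\cap(a-b)^\perp$. Take $\theta$ in its relative interior, so that $\theta$ lies in no other normal cone. Choose an open ball that meets both $Q_a$ and $Q_b$. Its translate by $t\theta$, $t>0$, still meets both, and for large $t$ it meets no other $Q_{a'}$. Applying (\ref{eq:segment}) inside this ball gives a crossing point of $(a,b)$. The vector $c$ of Lemma \ref{lem:flat} is nonnegative on $N_a$ and nonpositive on $N_b$. It is thus a multiple of $a-b$, and a positive one because $\ip{a-b}{Sc}>0$. So $\gamma(a-b)=q$. In particular, $\xi$ is concentrated at a single allocation $\gamma$.

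\medskip
\emph{The menu is a sum of segments.} Every edge is parallel to $(\gamma_k\omega_k/\sigma_k)_k$ for some $\omega\in\{-1,1\}^K$. Three pairwise nonparallel sign vectors are linearly independent. Indeed, nonparallel $\omega,\omega'$ agree in one coordinate and differ in another, so $\omega''=t\omega+t'\omega'$ implies $|t+t'|=|t-t'|$, or $tt'=0$. Each two-dimensional face of $A$ therefore has only two edge directions, and is a parallelogram. A polytope whose two-dimensional faces are all centrally symmetric is a sum of segments \citep[Section 3.5]{sch14}. Hence $A=a_0+\sum_{l=1}^r[0,c_l]$, with the $c_l$ pairwise nonparallel. Each $c_l$ is parallel to an edge, so $\gamma(c_l)=\gamma$ and $\ip{c_l}{Sc_l}=s_l^2$.

\medskip
\emph{The rule $\delta$ has regret (\ref{eq:boxregret}).} The loss has the additive form (\ref{eq:loss}). By Lemma \ref{lem:flat} and the result on edges, the posterior mean of $\ip{c_l}\theta$ given $X=z$ has the sign of $\ip{c_l}z-\beta_l$ for some $\beta_l$. So (a) gives, almost everywhere,
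\[
\delta(z)=a_0+\sum_lc_l\,\II\{\ip{c_l}z>\beta_l\}.
\]
Replacing every $\beta_l$ by $-\beta_l$ gives a rule with regret $R(\delta,-\theta)\le v$. By (\ref{eq:lfp}), this rule also minimizes Bayes regret. But $\beta_l$ is the only threshold that minimizes the $l$th term of Bayes regret. So all $\beta_l=0$, and $R(\delta,\theta)=\sum_ls_l\rho(\ip{c_l}\theta/s_l)$.

\medskip
\emph{The estimates are uncorrelated.} At $\mu=(\Delta\sigma_1/\gamma_1)e_1$ we have $|\ip{c_l}\mu|=\Delta s_l$ for all $l$ at once. Since $v$ is the maximum of $R(\delta,\cdot)$, it follows that $v=\kappa\sum_ls_l$, and that $m$ is concentrated on the finite set
\[
\Theta=\{\theta\in E:|\ip{c_l}\theta|=\Delta s_l\text{ for all }l\}.
\]
Let $\theta$ be an atom of $m$. Apply (\ref{eq:line}) to an edge parallel to $c_l$, for which $c=c_l/s_l$, $\beta=0$ and $t_\zeta=0$. With $t=\ip{c_l}\theta/s_l=\pm\Delta$, it shows that $\theta'=\theta-2tSc_l/s_l$ is also an atom. For $j\ne l$,
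\[
\frac{\ip{c_j}{\theta}-\ip{c_j}{\theta'}}{s_j}=2t\,\frac{\ip{c_j}{Sc_l}}{s_js_l}=2t\sum_k\gamma_k\omega_{jk}\omega_{lk}.
\]
As $\theta,\theta'\in\Theta$, the left side is $0$ or $\pm2\Delta$. As $c_j,c_l$ are not parallel, the last sum has absolute value below 1. It is therefore zero, which is (\ref{eq:orth}). This proves Proposition \ref{prop}.

\medskip
Finally, suppose every treatment is relevant, and take a non-adaptive rule with finite maximum regret $v$. By Lemma \ref{lem:basic}(ii), the law $\xi$ of its allocation is concentrated on $\mathcal S$. Since $L_\mu$ is a function of $(q(1),y)$, the static rule $\EE_0[\hat a|q(1),y]$ has the same regret, and Proposition \ref{prop} applies to it. By Lemma \ref{lem:basic}(i), one such rule has $v=\Vna$. Together with Steps 1 and 2, this gives the main result.

\begin{thm}\label{thm:main}
Let $K\ge2$ and $\sigma_1,\dots,\sigma_K>0$, and let $A\subset\R^K$ be a polytope for which every treatment is relevant. Then $V^*=\Vna$ if and only if $A$ is a Neyman box. More precisely:

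(i) If $A$ is a Neyman box, then $V^*=\kappa\sum_ls(c_l)$, and a rule is minimax if and only if it satisfies (\ref{eq:rule}) almost surely.

(ii) Otherwise, take any $\tau\in(0,1)$ and any non-adaptive rule with finite maximum regret. There is a possibly randomized two-batch rule that samples according to the same allocation until time $\tau$ and has strictly smaller maximum regret. In particular, some two-batch rule has maximum regret below $\Vna$.
\end{thm}

\subsection*{Discussion of the characterization}

A menu of two options is always a Neyman box. With $K=2$ and $c_1=e_1-e_2$, part (i) gives the minimax rule in Theorem 1 of \citet{adu22a}, and adds that it is unique apart from the order of sampling.

When every treatment is relevant, no edge of a Neyman box has a zero coordinate. In best arm identification with $K\ge3$, the edge $e_1-e_2$ has one. So $V^*<\Vna$ for every $K\ge3$ and all variances. It follows that no prior, whether or not it induces indifference, can support a non-adaptive equilibrium beyond two arms. The same test shows that adaptation helps in selecting the best $j$ of $K\ge3$ treatments, for $1\le j<K$. It also helps in choosing a treatment for each of several subpopulations, when the agent decides which subpopulation to sample.

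Boxes of higher dimension arise in factorial experiments. Index $K=2^r$ treatments by $z\in\{-1,1\}^r$, with a common standard deviation $\sigma$. Suppose the agent decides which factors to adopt, and welfare is the sum of their main effects. Then $c_l=2^{1-r}(z_l)_z$, and the balanced design is minimax with regret $2r\kappa\sigma$. The prior $m_0$ of Step 1 is supported on means that are additive in the factors, so the balanced design remains minimax if additivity is imposed. Under that restriction the problem is to find the best of the $2^r$ arms. The assumption of unrestricted means in part (ii) thus cannot be dropped.

\section{Least favorable priors with three arms}

A prior on $\R^K$ is \emph{least favorable} if its minimal Bayes regret over all decision rules is $V^*$. With two arms there is one with two support points. The analogous statement for three arms is false.

\begin{thm}\label{thm:three}
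In best arm identification with $K=3$ and any positive variances, no prior with three or fewer support points is least favorable.
\end{thm}

\begin{proof}
Each edge of the menu is a Neyman box, so Lemmas \ref{lem:basic}(i) and \ref{lem:face} give
\begin{equation}
V^*>\kappa\max_{i\ne j}(\sigma_i+\sigma_j). \label{eq:pair}
\end{equation}
Suppose $m$ is least favorable and has at most three support points. Each arm must be the unique best arm at some support point. Otherwise, rule (\ref{eq:rule}) for the other two arms would have Bayes regret below $V^*$. So the support is $\{\mu^1,\mu^2,\mu^3\}$, with arm $l$ uniquely best at $\mu^l$.

These points are not collinear. Suppose they lie on a line $\{\mu^1+tw:t\in\R\}$, and put $\lambda=\max_k|w_k|/\sigma_k$. Sampling only an arm that attains this maximum yields an estimate $\hat t\sim\mathcal N(t,\lambda^{-2})$. Implement the arm that is best at $\hat t$. The function $t\mapsto h(\mu^1+tw)$ is convex and piecewise linear. Let $t_j$ be its kinks and $b_j$ the increments of its slope. The loss is the sum of $b_j|t-t_j|$ over the kinks between $t$ and $\hat t$, so the regret on the line is
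\[
\sum_j\frac{b_j}{\lambda}\rho\big(\lambda(t-t_j)\big)\le\frac\kappa\lambda\big(\max_kw_k-\min_kw_k\big)\le\kappa\max_{i\ne j}(\sigma_i+\sigma_j).
\]
By (\ref{eq:pair}), $m$ would not be least favorable.

Let $\bm d^*$ be a minimax rule, with its choice viewed as a random arm. Adding a constant $b$ to all means leaves the loss unchanged, and is undone by replacing $x$ with $x-bq$. So each such translate of $m$ is least favorable, and $\bm d^*$ is Bayes against all of them. Under the translate by $b$, the final posterior weights are proportional to
\[
m(\{\mu^l\})\,L_{\mu^l}\,e^{-b\alpha_l(1)},\qquad\text{where }\alpha_l(t)=\sum_k\mu_k^lq_k(t)/\sigma_k^2.
\]
Almost surely, the chosen arm maximizes the posterior mean for every integer $b$. Letting $b\to\pm\infty$, we see that arm $l$ is chosen whenever $\alpha_l(1)$ is the unique smallest or the unique largest of the three values.

Suppose that, with positive probability, the three values are not all equal. One of them is then a unique extreme. The $\alpha_l$ are Lipschitz in $t$ with a deterministic constant. So there are $t<1$, an arm $l$, and an event in $\mathcal F_t$ of positive probability on which $\bm d^*$ chooses $l$ almost surely. On this event, sample uniformly after time $t$ instead, and choose the arm with the highest posterior mean. Since the $\mu^j$ are not collinear, the posterior comes arbitrarily close to each support point with positive probability. The new choice is therefore strictly better than $l$ with positive probability, and never worse. This contradicts the Bayes optimality of $\bm d^*$.

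Hence $\alpha_1(1)=\alpha_2(1)=\alpha_3(1)$ almost surely. The vector $(q_k(1)/\sigma_k^2)_k$ is then orthogonal to the independent vectors $\mu^1-\mu^2$ and $\mu^1-\mu^3$. Together with $\sum_kq_k(1)=1$, this determines $q(1)$. So $\bm d^*$ is non-adaptive, contrary to Theorem \ref{thm:main}.
\end{proof}

\section{Finite samples}\label{sec:finite}

Now suppose the agent takes $n$ observations, and an outcome of treatment $k$ is $\mathcal N(\mu_k,\sigma_k^2)$ with $\sigma_k>0$ known. Let $V_n^*$ and $\Vna_n$ be the minimax regrets over all rules and over non-adaptive rules, with $\mu$ ranging over $\R^K$.

\begin{thm}
Suppose every treatment is relevant.

(i) If $A$ is a Neyman box and every $n\gamma_k$ is an integer, then $V_n^*=\Vna_n=\kappa\sum_ls(c_l)/\sqrt n$.

(ii) If $A$ is not a Neyman box, there is $\varepsilon>0$ such that, for all large $n$, some two-batch rule has maximum regret at most $(1-\varepsilon)\Vna_n$.
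\end{thm}

\begin{proof}
An $n$-sample rule can be run in the diffusion model by giving each observation an interval of length $1/n$ and multiplying the increment of $x$ by $\sqrt n$. Diffusion means $\mu$ then correspond to outcome means $\mu/\sqrt n$. Hence $\sqrt nV_n^*\ge V^*$ and $\sqrt n\Vna_n\ge\Vna$. In case (i), rule (\ref{eq:rule}) can be run with $n$ observations and attains the bound.

In case (ii), Theorem \ref{thm:main} gives a two-batch rule with maximum regret $v'<\Vna$. Scale it to a budget of $n-2K$ and round each of its $2K$ sample sizes up. Add independent Gaussian noise to the batch means to restore the variances they would have had without rounding. The resulting rule uses at most $n$ observations and has maximum regret $v'/\sqrt{n-2K}$. Any positive $\varepsilon<1-v'/\Vna$ will do.
\end{proof}

\section{Conclusion}

For Gaussian treatments with known variances and unrestricted means, all relevant to the decision, a fixed design minimizes maximum regret exactly when the menu is a Neyman box. Two-arm best arm identification is such a problem. With three or more arms, a single interim revision does strictly better, and with three arms no three-point prior is least favorable. The size of the gain and the form of the minimax rule for $K\ge3$ remain open. So does the question of whether any proper least favorable prior exists in that case.

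\end{document}
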